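\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,natbib,booktabs,graphicx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Rp}{R^{\mathrm{post}}}
\newcommand{\Ri}{R^{\mathrm{int}}}

\title{Gap-Free Analysis for Bandit Learning in Smoothed Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit learning for two-sided matching markets, $N$ players learn their preferences over $K\ge N$ arms while competing for them. The known lower bound on stable regret contains the term $N\log T/\Delta^2$, where $T$ is the horizon and $\Delta$ is the smallest preference gap, and \citet{wang2025} match it under serial dictatorship. Competition thus appears to cost a factor $N$ and an extra factor $1/\Delta$, and without a gap the worst-case regret is linear. We show that both factors leave the leading term once the utilities are randomly perturbed at a small scale $\sigma$. Our algorithms are decentralized, allow arbitrary preferences on both sides, and compete with the exact player-optimal stable matching. With the first, the expected positive part of every player's regret is $\tilde O(\sqrt T/\sigma+N^2K/\sigma^2)$. The leading term has no polynomial dependence on the size of the market and is optimal up to logarithms. With the second, every player's expected regret is $O(N^2K\log^2T/\sigma^2)$, and the same bound holds for a stronger, interim notion of regret, for which $\log^2T$ is optimal. Averaging the existing general bounds gives only $\tilde O(N^{7/2}\sqrt T/\sigma)$ or worse for either quantity.
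\end{abstract}

\section{Introduction}

Stable matching is the standard solution concept for two-sided markets such as school admissions and hiring \citep{gale1962}. On online platforms, one side often has to discover its preferences by being matched repeatedly. Following \citet{das2005} and \citet{liu2020}, this is modeled as a bandit problem. Players have unknown mean rewards for the arms, and each arm accepts its favorite proposer. A player's stable regret is its shortfall against its partner in the player-optimal stable matching.

A central question is how much harder competition makes learning. A single player pays about $\log T/\Delta$ to separate two arms whose means differ by $\Delta$. In a market, those $\log T/\Delta^2$ trials may displace another player, who loses a constant each time. Moreover, $N-1$ players may all displace the same one. This gives the lower bound $\Omega(N\log T/\Delta^2+K\log T/\Delta)$ of \citet{sankararaman2021}. \citet{wang2025} attain it when all arms have the same ranking, a condition called serial dictatorship.

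These results leave open what happens when there is no guaranteed gap. In the worst case nothing can be done, since a gap of order $T^{-1/2}$ can force linear regret (see \citealp{liu2020}, and Appendix~\ref{app:lower}). Small gaps are also typical. If utilities are independent Laplace variables of scale $\sigma$, then $\Delta$ is of order $\sigma/N^3$, even when only each player's top $N+1$ arms are counted. A bound of $N\log T/\Delta^2$ is then vacuous until $T\approx N^7/\sigma^2$. Capped at $T$ and averaged over the market, it is of order $N^{7/2}\sqrt{T\log T}/\sigma$. We ask how much of this cost is real.

\subsection{Our Contributions}

We answer in the framework of smoothed analysis \citep{spielman2004}. An adversary chooses the arms' rankings and the players' utilities, with ties if it wishes. The utilities are then perturbed once, at scale $\sigma$. Our algorithms know neither $\sigma$ nor the adversary's choice.

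\begin{itemize}
\item \textbf{The factor $N$ leaves the leading term.} The expected positive part of each player's regret can be made $\tilde O(\sqrt T/\sigma+N^2K/\sigma^2)$ (Theorem~\ref{thm:post}). Three players already force $\Omega(\sqrt T/\sigma)$ (Theorem~\ref{thm:lower}). To leading order and up to logarithms, a market of any size is no harder than a market of three.
\item \textbf{The extra factor $1/\Delta$ can be made to cancel.} Each player's expected regret can be made $O(N^2K\log^2T/\sigma^2)$ (Theorem~\ref{thm:int}). This improves the dependence on the horizon from $\sqrt T$ to $\log^2T$, which is the Bayes rate of a player who has no competitors \citep{lai1987}.
\item \textbf{An isolation lemma for stable matchings.} The probability that $k$ of the comparisons that determine the player-optimal stable matching are within $x$ of a tie is at most $(3Nx/\sigma)^k$. The probability that a given player's arm is within $x$ of attracting a higher-ranked rival is only $O(x\log K/\sigma)$ (Lemmas~\ref{lem:iso} and~\ref{lem:threat}).
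\end{itemize}

To our knowledge these are the first gap-free rates for the exact player-optimal benchmark that come with matching lower bounds.

\section{Related Work}

\citet{liu2020} introduced stable regret and analyzed centralized algorithms. Decentralized algorithms followed for serial dictatorship \citep{sankararaman2021} and for wider classes of markets \citep{liu2021,basu2021}. In general markets, \citet{zhang2022} and \citet{kong2023} obtain player-optimal regret $O(K\log T/\Delta^2)$, and \citet{kong2024} obtain $O(N^2\log T/\Delta^2+K\log T/\Delta)$. \citet{xu2026} determine the exact logarithmic regret region of centralized serial dictatorship when players have distinct favorite arms. They show that the exploration schedule decides who pays for learning, a theme we also use. \citet{basu2025} and \citet{athanasopoulos2026} stop exploring once partial preferences certify the matching. All of these guarantees depend on gaps. Table~\ref{tab:result} compares the closest ones with ours.

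Earlier work avoids small gaps by changing the problem. \citet{jagadeesan2021} measure instability instead of individual regret, and \citet{cen2022} add transfers. \citet{lin2024} compete with a $1/\Theta(\log N)$ fraction of the benchmark when gaps are small, and \citet{lin2026} treat contextual markets. \citet{kong2025} allow exact ties but need the nonzero gaps to be large. We keep the exact benchmark and assume a small amount of randomness in the market.

Our tools have several sources. Lemma~\ref{lem:iso} is an analogue for stable matchings of the isolation lemma of \citet{mulmuley1987} and the winner-gap bound of \citet{beier2006}, which concern linear objectives. Shifting a Laplace-like density is a standard argument in differential privacy \citep{dwork2014}. The cycle criterion in Lemma~\ref{lem:cell} is that of \citet{erdil2008}. Lemma~\ref{lem:wall} uses Conway's lattice argument \citep{knuth1976}, and its second case is the interruption phenomenon of \citet{kesten2010}. Smoothed analysis has been applied to single-player contextual bandits by \citet{kannan2018}.

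\begin{table}[htb]
\centering
\caption{Comparison with the most related results. The third column gives the leading term in $T$. For earlier work it is the expectation of $\min\{T,\text{bound}\}$ under i.i.d.\ Laplace utilities of scale $\sigma$, with $\Delta$ taken over each player's top $N+1$ arms only. It describes those guarantees and is not a lower bound for those algorithms.}
\label{tab:result}
\resizebox{\textwidth}{!}{\begin{tabular}{lccc}
\toprule
 & Fixed market & Smoothed market & Preferences\\
\midrule
\citet{zhang2022,kong2023} & $O(\frac{K\log T}{\Delta^2})$ & $\tilde O(N^3\sqrt{KT}/\sigma)$ & general\\[2pt]
\citet{kong2024} & $O(\frac{N^2\log T}{\Delta^2}+\frac{K\log T}{\Delta})$ & $\tilde O(N^4\sqrt T/\sigma)$ & general\\[2pt]
\citet{wang2025} & $O(\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta})$ & $\tilde O(N^{7/2}\sqrt T/\sigma)$ & serial dictatorship\\
\midrule
Theorem~\ref{thm:post} (ex post regret) & $O(\frac{K\log T}{\Delta^2})$ & $\tilde O(\sqrt T/\sigma)$ & general\\[2pt]
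Theorem~\ref{thm:int} (interim regret) & $O(\frac{K\log T}{\Delta^2})$ & $O(N^2K\log^2T/\sigma^2)$ & general\\[2pt]
Theorem~\ref{thm:lower} (ex post; interim) & & $\Omega(\sqrt T/\sigma)$;\ \ $\Omega(\log^2T/\sigma)$ & serial dictatorship\\
\bottomrule
\end{tabular}}
\end{table}

\section{Preliminaries}

There are $N$ players, $K\ge\max\{N,2\}$ arms, and a known horizon $T\ge3$. Each arm $a$ has an arbitrary fixed strict ranking $\succ_a$ of the players. Player $i$ has an unknown utility $\mu_{ia}\in\mathbb R$ for arm $a$. In each round, every player proposes to one arm or abstains, and every arm accepts its highest-ranked proposer. A player $i$ accepted by $a$ receives an independent $1$-subgaussian reward with mean $\mu_{ia}$. The other players receive $0$. The reward law is a function of the player and the mean, an assumption needed only for Theorem~\ref{thm:int}. As in \citet{wang2025}, each player sees its own reward and the resulting matching.

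A matrix $\lambda\in\mathbb R^{N\times K}$ is \emph{strict} if no row has two equal entries. Let $m$ be a matching of all the players. Player $i$ \emph{desires} arm $a$ at $m$ if $\lambda_{ia}>\lambda_{i,m(i)}$. The matching is \emph{stable} if every desired arm is held by a player whom it ranks above all who desire it. Thus all arms count as acceptable. We use two classical facts. One stable matching $m_\lambda$ is weakly best for all players at once \citep{gale1962}. All stable matchings occupy the same arms \citep{mcvitie1970}. With $X_i(t)$ denoting the reward in round $t$, the stable regret is
\[
R_i(T;\mu)=T\mu_{i,m_\mu(i)}-\E\Big[\sum_{t=1}^TX_i(t)\ \Big|\ \mu\Big].
\]

Let $0<\sigma\le1$. A random market is \emph{$\sigma$-smooth} if $\mu$ has a density $f$ on $\mathbb R^{N\times K}$ with
\begin{equation}\label{eq:smooth}
f(\mu+v)\ge e^{-\|v\|_1/\sigma}f(\mu)\qquad\text{for all }\mu,v .
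\end{equation}
All norms are entrywise, and entries may be correlated. Such a $\mu$ is almost surely strict. The quantity $H=1+2\|\mu\|_\infty$ bounds any player's mean gain or loss in one round. We write $B=\E H^2$ and assume it is finite.

\paragraph{Example}
Employers value workers according to an arbitrary matrix $\bar\mu\in[0,1]^{N\times K}$, plus a small idiosyncratic term. Let $\mu=\bar\mu+\xi$, where the $\xi_{ia}$ are independent with density $e^{-|x|/\sigma}/(2\sigma)$. This market is $\sigma$-smooth, and $B=O(1)$ whenever $\sigma=O(1/\log K)$. The bounds quoted above are for $B=O(1)$. Gaussian perturbations are treated in Section~\ref{sec:disc}.

\medskip
Stable regret can be negative, so it matters how it is averaged. Let $\mu_i$ be row $i$ and $x^+=\max\{x,0\}$. The \emph{ex post} and \emph{interim} regrets are
\[
\Rp_i(T)=\E\big[R_i(T;\mu)^+\big],\qquad \Ri_i(T)=\E\Big[\big(\E[R_i(T;\mu)\mid\mu_i]\big)^+\Big].
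\]
The first never lets a gain in one market offset a loss in another. The second allows offsets across the other players' utilities, but not across the player's own. The usual Bayes regret satisfies $\E R_i(T;\mu)\le\Ri_i(T)\le\Rp_i(T)$.

\section{Algorithm}

Our framework, explore-then-duel, is given in Algorithm~\ref{alg:main}. The players explore uniformly until at most one relevant comparison is in doubt. They then settle that comparison by a dedicated procedure, the \emph{duel}.

The reason for this division is as follows. Resolving gaps of size $x$ takes about $x^{-2}$ rounds. Two relevant near-ties at scale $x$ occur with probability of order $x^2$, so uniform exploration is affordable for them. A single near-tie occurs with probability of order $x$. It is the only source of $\sqrt T$ regret and has to be handled carefully.

We now say which comparisons are relevant. A \emph{comparison} $h=(j,\{a,b\})$ is a pair of entries in row $j$. Its \emph{sign} at $\lambda$ records which entry is larger, and its \emph{slack} is $|\lambda_{ja}-\lambda_{jb}|$. Let $\lambda$ be strict and $m=m_\lambda$. A pair $(i,a)$ with $a\ne m(i)$ is \emph{critical} at $\lambda$ if no player ranked above $i$ by $a$ desires $a$. We identify this pair with the comparison $(i,\{a,m(i)\})$. Let $Q(x,r)=\{\lambda:\|\lambda-x\|_\infty<r\}$. A \emph{wall} of a box $Q$ is a comparison that takes both signs in $Q$ and is critical at some strict point of $Q$.

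\begin{algorithm}[htb]
\caption{Explore-then-Duel Framework}\label{alg:main}
\begin{algorithmic}[1]
\STATE Learn the arms' rankings in $NK$ rounds.
\FOR{phase $\ell=1,2,\dots$}
\STATE Set $\epsilon=2^{-\ell}/N$. By round robin, collect $\lceil32\epsilon^{-2}\log T\rceil$ fresh samples of every pair.
\STATE Round the sample means to the nearest multiples of $\epsilon$ and publish them as $\hat\mu$.
\STATE Set $Q=Q(\hat\mu,2\epsilon)$. Leave the loop if $Q$ has at most one wall.
\ENDFOR
\IF{$m_\lambda$ is the same for all strict $\lambda\in Q$}
\STATE Play this matching until the end.
\ELSE
\STATE Let $(j,\{a,b\})$ be the wall. Let $m^a$ and $m^b$ be the values of $m_\lambda$ on the sides of $Q$ where $j$ prefers $a$ and $b$, respectively.
\STATE Repeat cycles of Algorithm~\ref{alg:shield} or of Algorithm~\ref{alg:balance}. In cycle $n$, player $j$ records $D_n$, its reward from $a$ minus its first reward from $b$. Stop when $|D_1+\dots+D_n|\ge\sqrt{8n\log T}$.
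\STATE Play $m^a$ until the end if the sum is positive, and $m^b$ otherwise.
\ENDIF
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:wall} shows that $m^a$ and $m^b$ are well defined and that there are two types of wall. At a \emph{choice wall}, $j$ receives whichever of $a$ and $b$ it prefers. At an \emph{interruption wall}, $j$ receives the same arm on both sides, and we name that arm $b$. A preference for $a$ then only starts a chain of rejections that harms other players, among them the holder $g$ of $a$ in $m^b$.

The two subroutines distribute the cost of the duel differently. The shielded duel confines it, up to a negligible amount, to the at most two players whom $j$ displaces. The balanced duel gives every other player at least the average of its two possible benchmarks.

\begin{algorithm}[htb]
\caption{Shielded Duel Subroutine (one cycle)}\label{alg:shield}
\begin{algorithmic}[1]
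\STATE For two rounds, each $i\ne j$ proposes to the better of $m^a(i)$ and $m^b(i)$ according to $\hat\mu$, breaking ties by arm index.
\STATE In these rounds $j$ proposes first to $a$ and then to $b$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Balanced Duel Subroutine (one cycle)}\label{alg:balance}
\begin{algorithmic}[1]
\IF{the wall is a choice wall}
\STATE Play $m^a$ once and $m^b$ once.
\ELSE
\STATE Set $\hat J=\hat\mu_{ga}-\hat\mu_{g,m^a(g)}$ and $q=2+\lceil4(|\hat\mu_{ga}|+1)/\hat J\rceil$.
\STATE Play $m^b$ for $q$ rounds, except that in the last one $j$ proposes to $a$ and displaces $g$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\paragraph{Decentralized implementation}
To reveal an arm's ranking, all players propose to it for $N$ rounds, and each abstains once it has been accepted. This is the indexing procedure of \citet{sankararaman2021} and \citet{wang2025}, applied to every arm. Player $i$ publishes a bit by proposing to arm $i$ or abstaining, and all players can do so in parallel. The integers $\hat\mu_{ia}/\epsilon$ are sent in unary with a sign. Player $j$ is matched throughout a duel, so it can end the duel by abstaining once and then publishing the outcome.

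The stopping test takes two runs of Gale--Shapley. Pick a strict point of $Q$ and list its critical comparisons that take both signs in $Q$. If there is exactly one, repeat at a strict point on its other side. By Lemma~\ref{lem:cell}, $Q$ has at most one wall exactly when at most one comparison has been listed.

\section{Theoretical Analysis}

All constants hidden in $O(\cdot)$ are absolute. We write $s_1\le s_2\le\cdots$ for the slacks of the critical pairs of $\mu$, padded with $\infty$. We let $\rho(\mu)$ be the largest $r\le1/N$ such that $Q(\mu,r)$ has at most one wall. A wall of a box is a wall of every box containing it, so $\rho$ is $1$-Lipschitz in $\|\cdot\|_\infty$. Finally, $\cF$ is the event that some sample mean in some phase is off by at least $\epsilon/2$.

\begin{theorem}\label{thm:post}
In every $\sigma$-smooth market, Algorithm~\ref{alg:main} with the shielded duel gives every player $i$
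\[
\Rp_i(T)=O\left(\frac{B\log K\,\sqrt{T\log T}}{\sigma}+\frac{BN^2K\log^2T}{\sigma^2}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:int}
In every $\sigma$-smooth market, Algorithm~\ref{alg:main} with the balanced duel gives every player $i$
\[
\E R_i(T;\mu)\le\Ri_i(T)=O\left(\frac{BN^2K\log^2T}{\sigma^2}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $K\ge N\ge3$, $\sigma\le c/\log K$ and $T\ge2/\sigma^2$. Consider the markets $\bar\mu+\xi$ of the Example, with serial dictatorship and unit-variance Gaussian rewards. There is a $\bar\mu$ for which every policy, even a centralized one that knows $\bar\mu$ and $\sigma$, has
\[
\text{(a)}\quad\max_i\Rp_i(T)\ge\frac{c\sqrt T}{\sigma},\qquad\qquad
\text{(b)}\quad\max_i\Ri_i(T)\ge\frac{c\log^2(T\sigma^2/2)}{\sigma}.
\]
Moreover, (c) if $T\ge N/\sigma^3$, then for every policy some $\bar\mu$ gives $\max_i\Rp_i(T)\ge cN/(\sigma\log K)^2$.
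\end{theorem}

In Theorem~\ref{thm:post}, the first term is the cost of the duel and the second is the cost of uniform exploration. Part (a) shows that the first term is optimal up to logarithms. Part (c) shows that an additive term polynomial in $N$ and quadratic in $1/\sigma$ cannot be avoided.

The main difficulty is that the relevant comparisons depend on the whole matrix through the stable matching. A union bound over all comparisons costs a factor $NK^2$. Even after this is reduced to $N$, one near-tie may change the partners of many players. We therefore need both a schedule that stops this chain and a bound on how often a given player stands at its start.

We prove Theorem~\ref{thm:post} next. Theorems~\ref{thm:int} and~\ref{thm:lower} are proved in Appendices~\ref{app:int} and~\ref{app:lower}.

\subsection{Proof of Theorem~\ref{thm:post}}

The first lemma says that the critical comparisons certify the player-optimal stable matching.

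\begin{lemma}\label{lem:cell}
Let $\lambda,\lambda'$ be strict and have the same sign on every comparison critical at $\lambda$. Then $m_{\lambda'}=m_\lambda$, and the two matrices have the same critical pairs.
\end{lemma}

\begin{proof}
Let $m=m_\lambda$. Let $d(a)$ be the highest-ranked player who desires $a$ at $m$, if there is one. By hypothesis, $d$ is the same under $\lambda$ and $\lambda'$. The pair $(m,d)$ determines whether $m$ is stable and which pairs are critical. It thus suffices to show that a stable $m$ is player-optimal if and only if the partial map $i\mapsto d(m(i))$ has no cycle.

Given a cycle, pass each arm $a$ on it to $d(a)$. Some players gain and none loses. A player who desires an arm afterwards also desired it before, and so ranks below its present holder. The new matching is stable, so $m$ is not optimal.

Conversely, suppose the optimal matching $m'$ differs from $m$ on a nonempty set $S$ of players. Each $i\in S$ desires $m'(i)$ at $m$, so that arm is occupied in $m$, necessarily by a member of $S$. Hence $m'(S)=m(S)$, and $d(a)$ exists for all $a\in m(S)$. If $d(a)\notin S$, then $d(a)$ still desires $a$ at $m'$ and outranks its holder there, contradicting stability. So the map sends $S$ into $S$ and has a cycle.
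\end{proof}

By Lemma~\ref{lem:cell}, agreement on critical comparisons is an equivalence relation on strict matrices. We call its classes \emph{cells}. A box without walls meets one cell. In a box with one wall, each side meets one cell. The next lemma describes what changes across that wall.

\begin{lemma}\label{lem:wall}
Let $(j,\{a,b\})$ be the only wall of a box $Q$, and suppose $m^a\ne m^b$. After possibly exchanging the names $a$ and $b$, one of the following holds.
\begin{itemize}
\item[(i)] (Choice.) $m^a(j)=a$ and $m^b(j)=b$.
\item[(ii)] (Interruption.) $m^a(j)=m^b(j)=b$, and every player weakly prefers $m^b$ to $m^a$ at every point of $Q$. In $m^b$, arm $a$ is held by a player $g$ with $j\succ_ag$ and $m^a(g)\ne a$.
\end{itemize}
In the shielded duel, the players other than $j$ propose to distinct arms. If one of them, $i$, proposes to $a$, then $j\succ_ai$, $m^b(i)=a$ and $m^b(j)=b$. The same holds with $a$ and $b$ exchanged.
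\end{lemma}

\begin{proof}
Fix any strict rows allowed by $Q$ for the players other than $j$. Complete them to strict points $\lambda^a,\lambda^b\in Q$ whose signs differ only on the wall. These points lie in different cells, so the wall is critical at both. Hence $m^a(j),m^b(j)\in\{a,b\}$.

If (i) fails, we may assume $m^a(j)=b$. Passing from $\lambda^a$ to $\lambda^b$ then only removes a desire at $m^a$, so $m^a$ is stable for $\lambda^b$. Therefore all players weakly prefer $m^b$ under $\lambda^b$, and in particular $m^b(j)=b$. The other rows were arbitrary, so by continuity this preference holds throughout $Q$.

Since $m^b$ improves on $m^a$, it is unstable for $\lambda^a$, and only the new desire of $j$ for $a$ can be responsible. In $m^a$, arm $a$ is held by a player ranked above $j$. Both matchings are stable for $\lambda^b$, so $a$ is also occupied in $m^b$. Its holder $g$ there must rank below $j$, which gives $m^a(g)\ne a$ and proves (ii).

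For the last claims, take the rows close to those of $\hat\mu$, with ties broken by arm index. Suppose distinct players $i,i'\ne j$ both pick the arm $z=m^a(i)=m^b(i')$. Then $i$ desires $z$ at $m^b$ and $i'$ desires $z$ at $m^a$. Stability gives both $i'\succ_zi$ and $i\succ_zi'$, which is impossible. In case (i), a player $i$ who picks $a$ has $m^b(i)=a$ and desires $a$ at $m^a$, so $j\succ_ai$. The argument for $b$ is symmetric. In case (ii), all players pick their partners in $m^b$, so only $g$ picks $a$ and nobody picks $b$.
\end{proof}

In particular, $j$ is always accepted during a duel. In case (ii), the preference of $g$ holds on all of $Q(\hat\mu,2\epsilon)$, so $\hat J\ge4\epsilon$ and Algorithm~\ref{alg:balance} is well defined.

The next three lemmas concern a $\sigma$-smooth market. We ignore null sets, such as ties among entries or among finite slacks.

\begin{lemma}[Isolation]\label{lem:iso}
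For all $k\ge1$ and $x>0$, $\ \PP(s_k<x)\le(3Nx/\sigma)^k$.
\end{lemma}

\begin{proof}
Put $s_0=0$ and fix $l\ge0$. Partition the matrices with $s_l<\infty$ by their cell and by the ordered list of their $l$ critical pairs of smallest slack. For each part define a matrix $v$ as follows. It equals $1$ on the $N$ matched pairs and on the $l$ listed pairs. It equals $2$ on every unlisted critical pair $(i,a)$ in which $i$ desires $a$, and $0$ elsewhere. Desired arms are occupied and each contributes one such pair at most, so $\|v\|_1\le3N+l$.

For $t>0$, adding $tv$ leaves the listed slacks unchanged and increases every other critical slack by $t$. By Lemma~\ref{lem:cell}, it maps the part into itself. It preserves $s_1,\dots,s_l$, and its image satisfies $s_{l+1}-s_l>t$. Apply \eqref{eq:smooth} and sum over the parts. For every event $A\subseteq\{s_l<\infty\}$ determined by $s_1,\dots,s_l$,
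\[
\PP(A,\ s_{l+1}-s_l>t)\ge e^{-(3N+l)t/\sigma}\,\PP(A).
\]
Thus $s_k$ stochastically dominates a sum of independent exponential variables with rates $(3N+l)/\sigma$, $0\le l<k$. Bounding their joint density by the product of the rates gives
\[
\PP(s_k<x)\le\frac{x^k}{k!}\prod_{l=0}^{k-1}\frac{3N+l}{\sigma}\le\Big(\frac{3Nx}{\sigma}\Big)^k.\qedhere
\]
\end{proof}

A second wall near $\mu$ may be critical only in a neighboring cell. The following lemma covers this possibility.

\begin{lemma}\label{lem:two}
For all $r>0$, $\ \PP(\rho<r)\le8(24Nr/\sigma)^2$.
\end{lemma}

\begin{proof}
We may assume $y:=24Nr/\sigma\le1/2$, so $r<1/N$. Let $X(\mu)$ count the critical pairs of slack below $8r$. Suppose that $Q(\mu,r)$ has at least two walls and $X(\mu)\le1$. Some critical comparison $h$ of $\mu$ has slack below $2r$, since otherwise the box has no wall. Let $z$ be the position of its smaller entry and $z'$ that of its larger entry. Put $\mu'=\mu+2r\one_z$, where $\one_z$ is the unit matrix at position $z$.

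The sign of $h$ is reversed at $\mu'$, so $\mu'$ lies in another cell. Hence some comparison $h'$ critical at $\mu'$ has the opposite sign at $\mu$. It involves $z$ and has slack below $2r$ at $\mu'$.

We claim that $X(\mu')\ge2$. Suppose not. Then the critical comparisons of $\mu$ other than $h$, and those of $\mu'$ other than $h'$, have slack at least $6r$ at $\mu$. They keep their signs on $Q^*=Q(\mu,3r)$. So a strict point of $Q^*$ is in the cell of $\mu$ if it agrees with $\mu$ on $h$, and in the cell of $\mu'$ if it agrees with $\mu'$ on $h'$. If $h'=h$, then $h$ is the only wall of $Q^*$, a contradiction. If $h'\ne h$, then strict points near $\mu+2r(\one_z+\one_{z'})$ lie in both cells, again a contradiction.

Let $A_z$ be the set of matrices for which $X\ge2$ and $z$ occurs in a critical comparison of slack below $8r$. We have shown that $\rho<r$ implies $X(\mu)\ge2$ or $\mu+2r\one_z\in A_z$ for some $z$. By \eqref{eq:smooth} and Lemma~\ref{lem:iso},
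\begin{align*}
\PP(\rho<r)&\le y^2+e^{2r/\sigma}\sum_z\PP(A_z)\le y^2+2e^{1/24}\,\E\big[X\one\{X\ge2\}\big]\\
&\le y^2+2e^{1/24}\Big(2y^2+\sum_{k\ge3}y^k\Big)\le8y^2.\qedhere
\end{align*}
\end{proof}

The next lemma removes the factor $N$. Fix a player $i$ and let $a=m_\mu(i)$. A \emph{rival} of $i$ is a player $j\succ_ai$. By stability, a rival does not desire $a$, and $(j,a)$ is critical. Let $\gamma_i(\mu)$ be the least slack of these pairs, or $\infty$ if there are none.

\begin{lemma}\label{lem:threat}
For every player $i$ and all $x>0$, $\ \PP(\gamma_i<x)\le18x\log K/\sigma$.
\end{lemma}

\begin{proof}
We may assume $x\le\sigma$. Let $Y_x(\mu)$ be the set of rivals with slack below $x$. Fix an arm $a$ and let $A_a=\{\mu:m_\mu(i)=a\}$.

Two matrices in $A_a$ that differ only in entries $(j,a)$ with $j\succ_ai$ lie in the same cell. Indeed, lowering these entries changes no critical sign, and both matrices can be lowered to a common one.

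For $\mu\in A_a$ and $S\subseteq Y_\sigma(\mu)$, let $\mu^S$ be obtained by adding $\sigma$ to the entries $(j,a)$ with $j\in S$. The map $(\mu,S)\mapsto\mu^S$ is injective. By the previous paragraph, $\mu^S$ determines $m_\mu$. Then $S$ is the set of $j\succ_ai$ with $\mu^S_{ja}>\mu^S_{j,m_\mu(j)}$. The images for different $S$ are therefore disjoint, and \eqref{eq:smooth} gives
\[
1\ge\sum_Se^{-|S|}\,\PP(A_a,\ S\subseteq Y_\sigma)=\E\big[\one_{A_a}(1+1/e)^{|Y_\sigma|}\big].
\]
Sum over $a$ and use Jensen's inequality to get $\E|Y_\sigma|\le\log K/\log(1+1/e)\le3.2\log K$.

Now fix $a$ and $j\succ_ai$. Lower the entry $(j,a)$ by $kx$, for $k=0,\dots,\lfloor\sigma/x\rfloor-1$. This maps the event $A_a\cap\{j\in Y_x\}$ to disjoint subsets of $A_a\cap\{j\in Y_\sigma\}$, and each image keeps at least a fraction $1/e$ of the probability. Summing over $a$ and $j$,
\[
\PP(\gamma_i<x)\le\E|Y_x|\le\frac{e\,\E|Y_\sigma|}{\lfloor\sigma/x\rfloor}\le\frac{18x\log K}{\sigma}.\qedhere
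\]
\end{proof}

We now turn to the algorithm. Define
\[
w(x)=\min\{T,\ 50\log T/x^2\},\qquad G(\mu)=H^2K\log T\cdot\min\{T,\rho(\mu)^{-2}\}.
\]
Let $\tau$ be the number of cycles that the duel would take if play continued past the horizon.

\begin{lemma}\label{lem:test}
If $x=|\mu_{ja}-\mu_{jb}|\in(0,3]$, then $\E\min\{\tau,T\}\le w(x)$. The duel ends within $T$ cycles with the wrong sign with probability at most $1/T$.
\end{lemma}

\begin{proof}
The $D_n$ are i.i.d.\ and $\sqrt2$-subgaussian. A sum of $n$ of them deviates from its mean by $\sqrt{8n\log T}$ in a given direction with probability at most $T^{-2}$. A union bound over $n\le T$ proves the second claim. For $n=\lceil32\log T/x^2\rceil$ we have $nx\ge2\sqrt{8n\log T}$, so $\PP(\tau>n)\le T^{-2}$. Hence $\E\min\{\tau,T\}\le32\log T/x^2+2\le50\log T/x^2$.
\end{proof}

For a comparison $h$, let $\delta_h$ be its slack at $\mu$, and let $\mu^h$ be $\mu$ with the two entries of $h$ exchanged. The markets in which a long duel can occur are
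\[
\cW_h=\big\{\mu:\ h\text{ is critical at }\mu,\ \ m_\mu\ne m_{\mu^h},\ \ 6\delta_h\le\min\{\rho(\mu),\rho(\mu^h)\}\big\},\qquad\cW=\bigcup_h\cW_h .
\]

\begin{lemma}\label{lem:reduce}
The sets $\cW_h$ are disjoint, $\cW_h$ is invariant under $\mu\mapsto\mu^h$, and $\delta_h=s_1$ on $\cW_h$. For every strict $\mu$ and either subroutine:
\begin{itemize}
\item[(a)] $\PP(\cF\mid\mu)\le2/T^2$. Outside $\cF$, the steps before the duel take at most $t_0=O(HK\log T/\rho^2)$ rounds, and so cost each player $O(G)$.
\item[(b)] If $\mu\in\cW_h$, then outside $\cF$ these steps, if completed, lead to a duel on $h$ between $m_\mu$ and $m_{\mu^h}$.
\item[(c)] If $\mu\notin\cW$, then $R_i(T;\mu)\le O(G)$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu\in\cW_h$. The box $Q(\mu,\rho)$ contains $\mu^h$, so $h$ is its unique wall. This gives disjointness. It also gives $\delta_h=s_1$, because a critical comparison of smaller slack would be a second wall. Since $\mu$ and $\mu^h$ lie in different cells, some comparison critical at $\mu^h$ has the opposite sign at $\mu$. That comparison is a wall, so it is $h$. Hence $\mu^h\in\cW_h$.

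(a) Each sample mean fails with probability at most $2T^{-4}$. There are at most $T$ phases, and $NK\le T$ if any phase begins. This bounds $\PP(\cF\mid\mu)$. Outside $\cF$, every phase has $\|\hat\mu-\mu\|_\infty<\epsilon$, so
\begin{equation}\label{eq:boxes}
Q(\mu,\epsilon)\subseteq Q\subseteq Q(\mu,3\epsilon).
\end{equation}
The loop therefore stops once $3\epsilon\le\rho$, and every phase that is run has $\epsilon>\rho/6$. A phase uses $O(K\log T/\epsilon^2)$ rounds for sampling and $O(KH/\epsilon)$ for publishing. Summing over phases and using $N\le1/\rho$ gives $t_0$. Finally, $H\min\{T,t_0\}=O(G)$.

(b) Since $\delta_h\le\rho/6<\epsilon$, the final box contains both $\mu$ and $\mu^h$. Its only wall is therefore $h$.

(c) The event $\cF$ and a wrong outcome of the duel cost $O(H)$ in expectation. Outside $\cF$, if there is no duel, the algorithm plays $m_\mu$. Suppose there is a duel on $h$. Then $h$ is critical at $\mu$, because the other side of $Q$ lies in another cell. Also $\delta_h<6\epsilon\le3$ by \eqref{eq:boxes}. If $\delta_h<\rho/7$, then $\mu^h$ lies on the other side of $Q$ and $\rho(\mu^h)\ge\rho-\delta_h>6\delta_h$. This would put $\mu$ in $\cW_h$. Hence $\delta_h\ge\rho/7$.

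A cycle costs any player at most $2H$. For the long cycles of Algorithm~\ref{alg:balance}, this holds because rounds of $m^b$ cost nothing, by Lemma~\ref{lem:wall}(ii). By Lemma~\ref{lem:test} the duel costs at most $2Hw(\rho/7)=O(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
To handle the factor $H$, let $\tilde\PP$ have density $H^2f/B$. Since $\log H$ is $2$-Lipschitz, $\tilde\PP$ is $(\sigma/5)$-smooth, and Lemmas~\ref{lem:iso}--\ref{lem:threat} apply to it. Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:G}
\E G\le BK\log T\Big(1+\int_1^T\tilde\PP(\rho<t^{-1/2})\,dt\Big)=O\Big(\frac{BN^2K\log^2T}{\sigma^2}\Big).
\end{equation}
If a positive variable $\zeta$ satisfies $\tilde\PP(\zeta<x)\le Lx$ for all $x$, then, as $H\ge1$,
\begin{equation}\label{eq:w}
\E[Hw(\zeta)]\le B\int_0^T\tilde\PP\Big(\zeta<\sqrt{50\log T/t}\Big)\,dt=O\big(BL\sqrt{T\log T}\big).
\end{equation}

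For $\mu\in\cW_h$ with $h=(j,\{a,b\})$, write $\mu^*=\mu^h$ and consider one round of the duel. Player $j$ loses at most $s_1\le1/N$. Any other accepted player holds the better, according to $\hat\mu$, of two arms, one of which is its stable partner. It loses at most $2\epsilon\le1/N$.

A rejected player $i$ has been displaced by $j$, say at $a$. By Lemma~\ref{lem:wall}, $m^b(i)=a$, $m^b(j)=b$ and $j\succ_ai$. One of $\mu$ and $\mu^*$ has the stable matching $m^b$, and there $j$ is a rival of $i$ with slack $s_1$. Lemmas~\ref{lem:test} and~\ref{lem:reduce} now give, for every strict $\mu$,
\[
R_i(T;\mu)^+\le O(G)+2w(s_1)\,\one_{\cW}\Big(\frac1N+H\one\{\gamma_i(\mu)\le s_1\}+H\one\{\gamma_i(\mu^*)\le s_1\}\Big).
\]

We take expectations of the three terms in the bracket in turn. The first contributes $O(B\sqrt{T\log T}/\sigma)$, by \eqref{eq:w} and Lemma~\ref{lem:iso} with $k=1$. The second is at most $2Hw(\gamma_i)$, and contributes $O(B\log K\sqrt{T\log T}/\sigma)$ by \eqref{eq:w} and Lemma~\ref{lem:threat}. For the third, the markets with $s_1>\sigma$ contribute at most $2Bw(\sigma)=O(B\log T/\sigma^2)$. On the rest of $\cW$, the involution $\mu\mapsto\mu^*$ preserves Lebesgue measure, $H$ and $s_1$, and changes $f$ by a factor of at most $e^2$. This part is thus at most $e^2$ times the contribution of the second term. Adding \eqref{eq:G} completes the proof.
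\end{proof}

Both algorithms also learn the stable matching of every fixed market.

\begin{corollary}
Fix a strict $\mu\in[0,1]^{N\times K}$, and let $\Delta$ be its smallest gap within a row. With either subroutine, $R_i(T;\mu)\le O(K\log T/\Delta^2)$ for all $i$. The expected number of rounds in which $m_\mu$ is not played is $O((K+1/\Delta)\log T/\Delta^2)$.
\end{corollary}

\begin{proof}
No comparison changes sign in $Q(\mu,\Delta/2)$, and $\Delta\le1/(K-1)\le2/N$. Hence $\rho\ge\Delta/2$. Apply Lemma~\ref{lem:reduce}(a), and Lemma~\ref{lem:test} with $x\ge\Delta$. Outside $\cF$, a cycle costs at most $2H$ and lasts $O(1/\epsilon)=O(1/\Delta)$ rounds.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Comparison with the lower bound of \citet{sankararaman2021}}
In their instance, $N-1$ rivals are all within $\Delta$ of wanting one player's arm, yet none of them wants it. When $\Delta$ is below the perturbation scale, this is a coincidence of $N-1$ signs. The proof of Lemma~\ref{lem:threat} shows that only $O(\log K)$ such rivals are to be expected. The instance survives when $\Delta$ is somewhat larger than $\sigma$, and then it yields only the additive term in Theorem~\ref{thm:lower}(c).

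\paragraph{The choice of shielded and balanced subroutine}
The shielded duel protects all but two players, who may be unmatched in half of its rounds. The balanced duel lets the whole chain move, so that a player's loss in one market is offset by a gain in a nearly identical one. Its ex post regret has leading term $O(BN\sqrt{T\log T}/\sigma)$, by \eqref{eq:w} and \eqref{eq:V} below. We do not know whether one policy can achieve Theorems~\ref{thm:post} and~\ref{thm:int} together.

\paragraph{Gaussian perturbations}
Ex post regret is the expectation of a nonnegative function. Theorem~\ref{thm:post} therefore extends to any density that is at most a constant times a smooth one. Take independent Gaussian perturbations of standard deviation $s\le1$, and let $\kappa=\sqrt{2\log(2NK)}$. Replace each log-density outside $[-\kappa s,\kappa s]$ by its tangent lines. This increases the density pointwise and raises the total mass to at most $(1+e^{-\kappa^2/2})^{NK}<2$. So the theorem holds with $\sigma=s/\kappa$, and $B=O(1)$ if $s\kappa=O(1)$.

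\paragraph{Limitations and future work}
Our gains are for random markets, and we do not improve the worst-case bounds in terms of $\Delta$. The additive term has the factor $N^2K$, against $N$ in the lower bound. Up to logarithms, Theorem~\ref{thm:post} is nontrivial from $T\approx N^2K/\sigma^2$, but its first term dominates only from $T\approx N^4K^2/\sigma^2$. Theorem~\ref{thm:int} is shown to be tight in $T$ only. Resolving many walls in parallel might reduce these factors. We also assume a known horizon, cooperative players and a publicly observed matching.

\section{Conclusion}

We studied player-optimal stable regret in general matching markets with no assumption on gaps. After a small perturbation, the optimal ex post regret has leading term $\tilde\Theta(\sqrt T/\sigma)$ for every market size $N\ge3$, and the optimal interim regret grows as $\log^2T$. In both cases the analysis reduces to a single near-tie, and the regret is decided by how the market is scheduled while that tie is resolved.

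\begin{thebibliography}{99}\small

\bibitem[Athanasopoulos et~al.(2026)]{athanasopoulos2026} A.~Athanasopoulos, A.-M. George, and C.~Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.

\bibitem[Basu(2025)]{basu2025} S.~Basu. Competing bandits in matching markets via super stability. In \emph{ICML}, 2025.

\bibitem[Basu et~al.(2021)]{basu2021} S.~Basu, K.~A. Sankararaman, and A.~Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. In \emph{ICML}, 2021.

\bibitem[Beier and V\"ocking(2006)]{beier2006} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4), 2006.

\bibitem[Cen and Shah(2022)]{cen2022} S.~H. Cen and D.~Shah. Regret, stability \& fairness in matching markets with bandit learners. In \emph{AISTATS}, 2022.

\bibitem[Das and Kamenica(2005)]{das2005} S.~Das and E.~Kamenica. Two-sided bandits and the dating market. In \emph{IJCAI}, 2005.

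\bibitem[Dwork and Roth(2014)]{dwork2014} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[Erdil and Ergin(2008)]{erdil2008} A.~Erdil and H.~Ergin. What's the matter with tie-breaking? Improving efficiency in school choice. \emph{American Economic Review}, 98(3), 2008.

\bibitem[Gale and Shapley(1962)]{gale1962} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1), 1962.

\bibitem[Jagadeesan et~al.(2021)]{jagadeesan2021} M.~Jagadeesan, A.~Wei, Y.~Wang, M.~I. Jordan, and J.~Steinhardt. Learning equilibria in matching markets from bandit feedback. In \emph{NeurIPS}, 2021.

\bibitem[Kannan et~al.(2018)]{kannan2018} S.~Kannan, J.~Morgenstern, A.~Roth, B.~Waggoner, and Z.~S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. In \emph{NeurIPS}, 2018.

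\bibitem[Kesten(2010)]{kesten2010} O.~Kesten. School choice with consent. \emph{Quarterly Journal of Economics}, 125(3), 2010.

\bibitem[Knuth(1976)]{knuth1976} D.~E. Knuth. \emph{Mariages stables}. Presses de l'Universit\'e de Montr\'eal, 1976.

\bibitem[Kong and Li(2023)]{kong2023} F.~Kong and S.~Li. Player-optimal stable regret for bandit learning in matching markets. In \emph{SODA}, 2023.

\bibitem[Kong et~al.(2024)]{kong2024} F.~Kong, Z.~Wang, and S.~Li. Improved analysis for bandit learning in matching markets. In \emph{NeurIPS}, 2024.

\bibitem[Kong et~al.(2025)]{kong2025} F.~Kong, J.~Tang, M.~Li, P.~Lu, J.~C.~S. Lui, and S.~Li. Bandit learning in matching markets with indifference. In \emph{ICLR}, 2025.

\bibitem[Lai(1987)]{lai1987} T.~L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics}, 15(3), 1987.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

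\bibitem[Lin et~al.(2024)]{lin2024} S.~Lin, S.~Mauras, N.~Merlis, and V.~Perchet. Stable matching with ties: Approximation ratios and learning. arXiv:2411.03270, 2024.

\bibitem[Lin et~al.(2026)]{lin2026} S.~Lin, S.~Mauras, V.~Perchet, and N.~Merlis. Adaptive bandit algorithms for contextual matching markets. arXiv:2605.28290, 2026.

\bibitem[Liu et~al.(2020)]{liu2020} L.~T. Liu, H.~Mania, and M.~I. Jordan. Competing bandits in matching markets. In \emph{AISTATS}, 2020.

\bibitem[Liu et~al.(2021)]{liu2021} L.~T. Liu, F.~Ruan, H.~Mania, and M.~I. Jordan. Bandit learning in decentralized matching markets. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[McVitie and Wilson(1970)]{mcvitie1970} D.~G. McVitie and L.~B. Wilson. Stable marriage assignment for unequal sets. \emph{BIT}, 10, 1970.

\bibitem[Mulmuley et~al.(1987)]{mulmuley1987} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.

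\bibitem[Sankararaman et~al.(2021)]{sankararaman2021} A.~Sankararaman, S.~Basu, and K.~A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. In \emph{AISTATS}, 2021.

\bibitem[Spielman and Teng(2004)]{spielman2004} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.

\bibitem[Wang and Li(2025)]{wang2025} Z.~Wang and S.~Li. Optimal analysis for bandit learning in matching markets with serial dictatorship. arXiv:2512.06758, 2025.

\bibitem[Xu et~al.(2026)]{xu2026} L.~Xu, G.~Ma, P.~Weng, and Z.~Xia. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963, 2026.

\bibitem[Zhang et~al.(2022)]{zhang2022} Y.~Zhang, S.~Wang, and Z.~Fang. Matching in multi-arm bandit with collision. In \emph{NeurIPS}, 2022.

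\end{thebibliography}

\appendix

\section{Analysis of the Balanced Duel}\label{app:int}

We prove Theorem~\ref{thm:int}. Fix a player $i$. By Lemma~\ref{lem:reduce}(c), markets outside $\cW$ cost $O(G)$. Let $\mu\in\cW_h$ with $h=(j,\{a,b\})$, and write $\mu^*=\mu^h$.

If $i=j$, each cycle costs $i$ at most $s_1$, so $R_i(T;\mu)\le O(G)+s_1w(s_1)$. For $i\ne j$, we construct a function $V_i$ on $\cW_h$ such that
\begin{equation}\label{eq:V}
R_i(T;\mu)\le V_i(\mu)+O(G),\qquad V_i(\mu^*)=-V_i(\mu),\qquad|V_i(\mu)|\le Hw(s_1).
\end{equation}

Put $J_i(\mu)=\mu_{i,m_\mu(i)}-\mu_{i,m_{\mu^*}(i)}$. The exchange leaves row $i$ unchanged, so $J_i(\mu^*)=-J_i(\mu)$. It turns the law of $D_n$ into that of $-D_n$. The stopping rule is symmetric, so $\tau$ has the same law under $\mu$ and $\mu^*$.

If $t_0\ge T$, then $HT=O(G)$, and the first part of \eqref{eq:V} follows from the third. Otherwise, condition on an exploration history outside $\cF$, and let play continue for a full $T$ rounds from the start of the duel. This changes the loss by at most $Ht_0=O(G)$. The event $\cF$, a wrong outcome and the two announcement rounds contribute $O(H)$ in expectation. It therefore suffices to bound the expected loss during the duel, cut off after $T$ rounds, by $V_i+O(H)$.

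\paragraph{Choice walls}
The duel lasts $\min\{2\tau,T\}$ rounds. Up to rounding, half of them cost $J_i(\mu)$ each and the others cost nothing. So \eqref{eq:V} holds with
\[
V_i(\mu)=\tfrac12J_i(\mu)\,\E[\min\{2\tau,T\}\mid\mu].
\]

\paragraph{Interruption walls}
A player $i\notin\{j,g\}$ holds $m^b(i)$ throughout and loses nothing, so we take $V_i=0$. For $g$, let
\[
J=\mu_{ga}-\mu_{g,m^a(g)}>0,\qquad q_0=\max\{2,\ 2\mu_{ga}/J\},\qquad Z=\min\{q_0\tau,T\}.
\]
The numbers $J$ and $q_0$ and the law of $Z$ are the same for $\mu$ and $\mu^*$. Since $\hat J\ge4\epsilon$, we have $J\ge\hat J-2\epsilon\ge\hat J/2$. Also $\mu_{ga}\le|\hat\mu_{ga}|+1$. Hence $q\ge q_0$.

The duel thus lasts at least $Z$ rounds, and $g$ is displaced at most $\min\{\tau,T/q\}\le Z/q_0$ times. Compared with holding $a$ throughout, the displacements cost $g$ at most $JZ/2$. If $m_\mu=m^b$, this bounds its loss, and $J_g(\mu)=J$. If $m_\mu=m^a$, its benchmark is lower by $J$ in every round. Its loss is then at most $JZ/2-JZ=-JZ/2$, and $J_g(\mu)=-J$. In both cases we can take
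\[
V_g(\mu)=\tfrac12J_g(\mu)\,\E[Z\mid\mu].
\]
Finally, $JZ/2\le\max\{J,\mu_{ga}\}\min\{\tau,T\}$, so $|V_g|\le Hw(s_1)$. This proves \eqref{eq:V}.

\paragraph{Cancellation}
Since $\|\mu-\mu^*\|_1=2s_1$, condition \eqref{eq:smooth} gives
\[
|f(\mu)-f(\mu^*)|\le\frac{2s_1}{\sigma}\big(f(\mu)+f(\mu^*)\big).
\]
Fix row $i$, let $h$ lie in another row, and integrate over the remaining rows $\mu_{-i}$. The exchange preserves Lebesgue measure, $\cW_h$, $H$ and $s_1$. By \eqref{eq:V},
\[
\Big|\int\one_{\cW_h}V_if\,d\mu_{-i}\Big|
=\frac12\Big|\int\one_{\cW_h}V_i(\mu)\big(f(\mu)-f(\mu^*)\big)\,d\mu_{-i}\Big|
\le\frac2\sigma\int\one_{\cW_h}Hs_1w(s_1)f\,d\mu_{-i}.
\]
Sum over the disjoint sets $\cW_h$, add the comparisons in row $i$, and integrate over $\mu_i$. This yields
\[
\Ri_i(T)\le O(\E G)+\frac3\sigma\,\E\big[\one_\cW Hs_1w(s_1)\big].
\]
On $\cW$ we have $s_1\le1$, so $s_1w(s_1)\le50\log T\min\{T,1/s_1\}$. By Lemma~\ref{lem:iso} for $\tilde\PP$,
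\[
\E\big[H\min\{T,1/s_1\}\big]\le B\Big(1+\int_1^T\frac{15N}{\sigma t}\,dt\Big)=O\Big(\frac{BN\log T}{\sigma}\Big).
\]
The duel therefore contributes $O(BN\log^2T/\sigma^2)$. Together with \eqref{eq:G}, this proves Theorem~\ref{thm:int}.\qed

\section{Proof of the Lower Bounds}\label{app:lower}

All arms rank the players in the order $1,2,\dots,N$. We use three standard facts \citep[Chapters 14 and 15]{lattimore2020}. The divergence between the laws $P,P'$ of the history under $\mu,\mu'$ is $\mathrm{KL}=\frac12\sum_{i,a}n_{ia}(\mu_{ia}-\mu'_{ia})^2$, where $n_{ia}$ is the expected number of matches of $(i,a)$ under $P$. Their total variation distance is at most $\sqrt{\mathrm{KL}/2}$. Every event $A$ satisfies $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}}$.

For (a) and (b), set $\bar\mu_{11}=\bar\mu_{12}=\bar\mu_{21}=\bar\mu_{32}=1$ and $\bar\mu_{23}=1/2$, with all other entries $0$.

\paragraph{Part (a)}
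Let $A$ be the event that $\|\xi\|_\infty\le0.01$ and $|\xi_{11}-\xi_{12}|\le1/(50\sqrt T)$. For small $c$, the assumptions on $\sigma$ and $T$ give $\PP(A)=\Omega(1/(\sigma\sqrt T))$. Let $\mu^*$ be $\mu$ with $\mu_{11}$ and $\mu_{12}$ exchanged. The exchange preserves $A$ and the density. On $A$, the histories under $\mu$ and $\mu^*$ have total variation distance at most $0.01$.

In one of these two markets, the stable partners of players $1,2,3$ are arms $1,3,2$. In the other, the stable partners of players $1,2$ are arms $2,1$. So each of the first three players has benchmark at least $0.99$ in at least one of the two markets.

Let $y_i(\mu)\in[0,1]$ be the expected time average of the $\bar\mu$-value of player $i$'s match. Every matching has total $\bar\mu$-value at most $5/2$. Hence some $i\le3$ has $y_i(\mu)\le5/6$, and then $y_i(\mu^*)\le5/6+0.01$. This player's average reward is at most $5/6+0.02$ in both markets, so its regret is at least $T/8$ in one of them. Therefore $\sum_{i\le3}\Rp_i(T)\ge T\,\PP(A)/16=\Omega(\sqrt T/\sigma)$.

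\paragraph{Part (b)}
This is the single-player bound of \citet{lai1987}, and we include a direct proof. Let $\mu_{11}=x\in[1,1+\sigma]$ and $\mu_{12}=x\pm y$ with $0<y\le\sigma$. Fix the other entries of row $1$ in $[-1/2,1/2]$, where they lie with probability at least $1/2$. The other rows are independent of row $1$ and can be treated as randomness of the policy.

Let $r_\pm$ be the conditional expected regret of player $1$ in the two cases. Every round away from its best arm costs at least $y$. Let $n$ be its expected number of matches with arm $2$ in the minus case. Then $r_-\ge yn$ and $\mathrm{KL}=2y^2n$. The event that this pair is matched more than $T/2$ times gives $r_-+r_+\ge\frac{Ty}4e^{-2y^2n}$. With $z=2y(r_-+r_+)$, we obtain $e^{2z}\ge ze^z\ge Ty^2/2$, so
\[
r_-+r_+\ge\frac{\log(Ty^2/2)}{4y}.
\]
The density of $(\mu_{11},\mu_{12})$ is at least $e^{-3}/(4\sigma^2)$ at these points. Integrating over $x$ and over $y\in[\sqrt{2/T},\sigma]$ gives $\Ri_1(T)=\Omega(\log^2(T\sigma^2/2)/\sigma)$.

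\paragraph{Part (c)}
We adapt the instance of \citet{sankararaman2021}. Let $\eta=4\sigma\log(2NK)$, which is at most $1/4$ for small $c$. Then $\|\xi\|_\infty\le\eta/4$ with probability at least $1/2$. Fix such a $\xi$. The base market has $\bar\mu_{jj}=1/2$ for all $j$, $\bar\mu_{jN}=1/2-\eta$ for $j<N$, and zeros elsewhere. For $j<N$, alternative $j$ raises $\bar\mu_{jN}$ by $2\eta$.

Let $n_j$ be the expected number of matches of $(j,N)$ in the base market. There, player $N$ has regret $r_N\ge\frac14\sum_{j<N}n_j$. In alternative $j$, arm $N$ is both the stable partner and the best arm of player $j$, by a margin of at least $\eta/2$. Let $r_j\ge0$ be the regret of player $j$ there.

If $n_j\le1/(16\eta^2)$, the two histories have total variation distance at most $1/4$. In alternative $j$, player $j$ then holds arm $N$ for at most $n_j+T/4\le T/2$ rounds in expectation. This gives $r_j\ge T\eta/4\ge N/(4\eta^2)$. So $Nn_j/4+r_j\ge N/(64\eta^2)$ in every case. Averaging over $j$,
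\[
2r_N+\frac1{N-1}\sum_{j<N}r_j\ge\frac N{64\eta^2}.
\]
Now average over $\xi$. In one of the $N$ smoothed markets, some player has ex post regret $\Omega(N/\eta^2)=\Omega(N/(\sigma\log K)^2)$.\qed

\end{document}
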